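\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\Box$\medskip}
\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\epslow}{\epsilon_\mathrm{low}}
\newcommand{\epshigh}{\epsilon_\mathrm{high}}

\begin{document}

\begin{center}
\textbf{\Large The Complexity of $\mathbf{L_\infty}$ Step Approximation\\[3pt] for All Numbers of Steps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
For a sequence of $n$ weighted values, let $\epsilon_b$ be the least $L_\infty$ error of a $b$-step approximation.
We show how to find all of $\epsilon_1,\ldots,\epsilon_n$ in $n^{3/2+o(1)}$ time, and any $q$ of $\epsilon_1,\ldots,\epsilon_B$ in $(n+\min\{qB,\,n\sqrt{q}\})\,n^{o(1)}$ time.
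Assuming the Strong Exponential Time Hypothesis (SETH), the exponent is optimal for weighted data whenever $q$ and $B$ are fixed powers of $n$.
The same bounds hold for reduced isotonic regression.
For unweighted sorted values the lower bound is proven when $q\leq n^{2/3}$, so under SETH finding the 1-dimensional $k$-center radii for all $k$ requires $n^{4/3-o(1)}$ time.
With no hypothesis, finding all the errors by searching an arbitrary sorted matrix requires $\Omega(n^{3/2}/\sqrt{\log n})$ of its entries.

\noindent
\textbf{Keywords}: step function approximation; reduced isotonic regression; $k$-center; sorted matrix; fine-grained complexity

\section{Introduction}

When data is summarized by a step function, the right number of steps is rarely known in advance (see, e.g.,~\cite{HardwickStout}).
One wants to see how the error falls as steps are added.
We determine the cost of computing this for the $L_\infty$ norm.
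Write \inter{i}{j} for the integers from $i$ to $j$.
The data consists of real values $y_i$ with weights $w_i>0$, for $i\in\inter{1}{n}$.
A \textit{$b$-step function} $f$ is constant on each part of a partition of \inter{1}{n} into at most $b$ intervals, and its error is $\max_i w_i|f_i-y_i|$.
Let $\epsilon_b$ be the least error of such a function.
Requiring $f$ to be nondecreasing gives \textit{reduced isotonic regression}.
If $y_1\leq\ldots\leq y_n$ then $\epsilon_k$ is the optimal radius in the 1-dimensional weighted $k$-center problem.

A single $\epsilon_b$ can be found in $O(n\log n)$ time~\cite{ChenWangNote,FV13}, in $O(n+\log n\cdot b(1+\log(n/b)))$ time by Stout's algorithm~\cite{Stout}, and in $O(n)$ time for unweighted data~\cite{FV11,Frederickson}.
These algorithms gain their speed by discarding whatever is irrelevant to one target error, so using them for every $b$ takes at least quadratic time.
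We know of no published subquadratic algorithm for the whole sequence of errors, and of no evidence against a nearly linear one.
The closest work is that of Han, Narahari and Choi~\cite{HNC}, who partition a sequence into $b$ parts with minimal maximum sum in $O(n+b^{1+\delta})$ time for any $\delta>0$, and a programming contest problem~\cite{CF}, which asks for the number of steps that unweighted data needs for each of many given errors.

We show that $\epsilon_1,\ldots,\epsilon_B$ can be found, up to factors of $n^{o(1)}$, in time
\[
n \ \text{ for } B\leq n^{1/2},\qquad B^2 \ \text{ for } n^{1/2}\leq B\leq n^{2/3},\qquad n\sqrt{B} \ \text{ for } B\geq n^{2/3}.
\]
The algorithm combines the ideas behind~\cite{HNC} and~\cite{CF}.
The main result is that for weighted data all three bounds are optimal unless SETH fails.

\section{Finding Many Optimal Errors} \label{sec:upper}

The algorithm has two parts:
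\begin{enumerate}
\item Record, for all errors at once, how the greedy approximation crosses each short interval.
\item For each requested $b$, find $\epsilon_b$ by a recursive search using the resulting fast feasibility tests.
\end{enumerate}
Treating short and long steps differently, as in the first part, is the usual approach to~\cite{CF}.
The second part is a recursive parametric search~\cite{Megiddo}, in the spirit of~\cite{HNC}.
Arithmetic on real numbers has unit cost.

\begin{theorem} \label{thm:upper}
Given a sequence of $n$ weighted values and $q$ distinct values of $b$ in \inter{1}{B}, $B\leq n$, the errors $\epsilon_b$ can be found deterministically in $(n+\min\{qB,\,n\sqrt{q}\})\cdot 2^{O(\sqrt{\log n\log\log n})}$ time and space.
\end{theorem}

In this section $\tilde{O}$ hides factors polynomial in $\log n$.

\subsection{Interval Errors and Walks}

Let $E(i,j)$ be the least error of one step on \inter{i}{j}.
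It is the height of the lowest point $(x,\epsilon)$ satisfying $\epsilon\geq\pm w_k(x-y_k)$ for all $k\in\inter{i}{j}$.
Chen and Wang~\cite{ChenWang} preprocess a list of $O(n)$ upper half-planes in $O(n\log n)$ time so that the lowest point common to any contiguous sublist is found in $O(\log^2 n)$ time.
Thus an entry of $E$ costs $\tilde{O}(1)$.
Beyond this we only use the fact that $E$ is a \textit{sorted matrix}: $E(i,i)=0$, and enlarging an interval never decreases its entry.

For $\epsilon\geq 0$ let $\nxt_\epsilon(i)$ be the least $j>i$ with $E(i,j)>\epsilon$, or $n+1$ if there is none.
Binary search finds it in $\tilde{O}(1)$ time.
The \textit{walk} from $i$ is $i,\nxt_\epsilon(i),\nxt_\epsilon(\nxt_\epsilon(i)),\ldots$
These are the first positions of the steps when each is made as long as possible.
Let $\epsilon(i,j,c)$ be the least error of $c$ steps on \inter{i}{j}.
Since $\nxt_\epsilon$ is nondecreasing, $\epsilon(i,j,c)\leq\epsilon$ iff the walk from $i$ has at most $c$ positions in \inter{i}{j}.
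Deciding this is a \textit{feasibility test}.
Once $\epsilon_b$ is known, the walk gives an optimal approximation in $\tilde{O}(b)$ time.

\subsection{Fast Feasibility Tests}

By repeating the last value, assume that $n$ is a power of 2.
A \textit{binary interval} has the form \inter{k2^h+1}{(k+1)2^h}.
Fix a power of two $L\leq n$.
For each binary interval $I$ of length at most $L$, consider the forest on $I$ in which the parent of $i$ is $\nxt_\epsilon(i)$ if this lies in $I$.
The root above $i$ is the last position in $I$ of the walk from $i$, and the depth of $i$ gives the number of its positions in $I$.

Start with each $i$ a child of $i+1$, and process the entries $E(i,j)$, $i<j$ in $I$, in increasing order, breaking ties by increasing $j$.
Entry $E(i,j)$ changes the parent of $i$ from $j$ to $j+1$, or makes $i$ a root.
Over all $I$ there are $O(nL)$ changes.
Keep each tree as its Euler tour in a balanced search tree~\cite{HenzingerKing}, with $+1$ for entering a vertex and $-1$ for leaving it.
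A change is then $O(1)$ splits and joins, a depth is a prefix sum, and the root is the first element of the tour.
Recording the history of every memory cell~\cite{DSST} lets us query the forest for any $\epsilon$ in $\tilde{O}(1)$ time.
We also sort the errors of all intervals of length at most $L$.
The construction takes $\tilde{O}(nL)$ time.

To test whether $\epsilon(i,j,c)\leq\epsilon$, view \inter{1}{j} as partitioned into maximal binary intervals of length at most $L$.
If $\ell=j-i+1$, at most $\ell/L+\lg L+2$ of them meet \inter{i}{j}.
Cross each one that the walk visits with a forest query and an evaluation of $\nxt_\epsilon$, stopping if the count exceeds $c$.
This takes $\tilde{O}(1+\min\{c,\ell/L\})$ time.

\subsection{Searching for an Optimal Error}

A call of the search is given \inter{i}{j}, of length $\ell$, and a budget $c$, and returns $\epsilon^*=\epsilon(i,j,c)$.
A value is \textit{feasible} iff it is at least $\epsilon^*$.
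If 0 is feasible the call is finished.
If $\ell\leq L$ then $\epsilon^*$ is in the sorted list, and binary search finds it in $\tilde{O}(1)$ time.

Otherwise cut \inter{i}{j} into at most $r$ parts of length at most $\lceil\ell/r\rceil$.
We trace the walk from $i$ for an unspecified $\epsilon$ just below $\epsilon^*$.
Whenever we must know whether some $x$ is at most $\epsilon$, we test $x$ and answer yes iff it is infeasible.
If the walk is at $p$, in a part ending at $e$, then:
\begin{enumerate}
\item Its number of positions in \inter{p}{e} is the least $k$ with $\epsilon(p,e,k)\leq\epsilon$. Find $k$ by doubling and then bisection.
\item The last of these positions, $p'$, is $p$ if $k=1$, and otherwise is the least $x\leq e$ with $\epsilon(p,x,k-1)>\epsilon$. Find it by binary search.
\item Find $\nxt_\epsilon(p')$ by binary search. It lies beyond $e$.
\end{enumerate}
The values $\epsilon(\cdot,\cdot,\cdot)$ come from recursive calls.
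Stop as soon as the answers show that the walk has more than $c$ positions in \inter{i}{j}, even during a doubling.

Let $\epslow$ be the largest infeasible value tested and $\epshigh$ the smallest feasible one ($\infty$ if there is none).
All the answers are correct for every $\epsilon\in[\epslow,\epshigh)$.
Since $\epslow$ is infeasible the stopping condition is reached, and therefore every such $\epsilon$ is infeasible.
Hence $\epsilon^*=\epshigh$.

Each visited part causes $O(\log n)$ recursive calls.
Their budgets are at most $2k$, and in the last visited part at most $2c$.
The values $k$ of the earlier parts sum to at most $c$.
Thus from one level of the recursion to the next, the total budget and the total length each grow by a factor of $O(\log n)$.
A call with $\ell>L$ takes $\tilde{O}(r\min\{c,\ell/L\})$ time, including its subcalls of length at most $L$ and excluding the others.
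So $\epsilon_b=\epsilon(1,n,b)$ is found in time
\[
r\cdot(O(\log n))^{\log_r n+O(1)}\cdot\min\{b,\,n/L\}.
\]
Take $\lg r=\lceil\sqrt{\lg n\lg\lg n}\,\rceil$.
Apart from a factor of $2^{O(\sqrt{\log n\log\log n})}$, the total time is $nL+q\min\{B,n/L\}$.
Use the better of $L=1$ and $L=\Theta(\sqrt{q})$.
This completes the proof of Theorem~\ref{thm:upper}.

\section{Lower Bounds}

The reductions have three parts:
\begin{enumerate}
\item Make the walks for different errors follow different arithmetic progressions around a cycle.
\item Use the progressions to read variables, so that each walk evaluates a formula on many assignments. A satisfying assignment displaces the walk by one position.
\item Turn that displacement into a saving of one step.
\end{enumerate}
The last part is the main obstacle, since one short stretch of data must serve all of the walks, and they arrive at different positions.
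A direct construction handles $q$ walks with about $q^{3/2}$ values.
With weights we reduce this to about $q$.

SETH~\cite{IP} asserts that there is no $\eta>0$ such that, for every $k$, $k$-SAT on $v$ variables is solvable in $O(2^{(1-\eta)v})$ time.
As in~\cite{AHVW}, our reductions apply to a more general satisfiability problem.
A \textit{formula} is a binary tree of AND and OR gates with literals at the leaves.

\begin{theorem} \label{thm:lower}
Fix rationals $0<\kappa\leq\mu\leq 1$ with $\gamma=\min\{\kappa+\mu,\,1+\kappa/2\}>1$, and fix $\delta>0$.
Suppose that a word RAM algorithm finds any $q\leq n^\kappa$ requested errors $\epsilon_b$, $b\leq n^\mu$, in $O(n^{\gamma-\delta})$ time, either
\begin{enumerate}
\item[(a)] for all data whose values and weights are rationals of $O(\log n)$ bits, or
\item[(b)] when $\kappa\leq 2/3$, for all unweighted nondecreasing data whose values are integers of $O(\log n)$ bits.
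\end{enumerate}
Then for some $\eta>0$, satisfiability of formulas with $v$ variables and $s$ leaves can be decided in $2^{(1-\eta)v}s^{O(1)}$ time, and so SETH is false.
The same holds for the errors of reduced isotonic regression.
\end{theorem}

For the whole sequence of errors, (a) gives the exponent $3/2$ and (b) gives $4/3$.
When $\gamma\leq 1$, the time in Theorem~\ref{thm:upper} is already $n^{1+o(1)}$.

For an arbitrary sorted matrix $E$, define $\epsilon_b$ to be the minimum, over partitions of \inter{1}{n} into at most $b$ intervals, of the largest entry used.

\begin{theorem} \label{thm:matrix}
An algorithm that finds $\epsilon_1,\ldots,\epsilon_n$ for every $n\times n$ sorted matrix, with probability at least $2/3$, inspects $\Omega(n^{3/2}/\sqrt{\log n})$ entries in the worst case.
\end{theorem}

\subsection{Evaluating a Formula Along a Progression} \label{sec:program}

Let $\Phi$ be a formula with $v$ variables and $s$ leaves, and let $O^*$ hide factors of $2^{o(v)}s^{O(1)}$.
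Put $\nu=\lfloor\kappa v/(2\gamma)\rfloor$.
Split the variables into a first group of $\nu$, a second group of $\nu$, and the remaining $v-2\nu$.

Let $m_1,\ldots,m_g$ be the first $g$ primes, with $g$ minimal such that $\sum_i\lfloor\lg m_i\rfloor\geq\nu$, and let $M$ be their product.
Then $g=o(\nu)$ and $m_g=\nu^{O(1)}$, so $M\leq m_g2^{\nu+g}=O^*(2^\nu)$.
An integer $u$ \textit{encodes} the first $\nu$ bits of the string formed by concatenating the low $\lfloor\lg m_i\rfloor$ bits of each $u\bmod m_i$.
By the Chinese remainder theorem, every string of $\nu$ bits is encoded by some $u\in\inter{0}{M-1}$.

Residues modulo $M$ will be called \textit{lanes}.
The \textit{states} are \inter{0}{H}, where $H=2s+2$.
An \textit{instruction} assigns to each lane a set of states containing $H$.
Applied in that lane, it changes state $o$ to the least member of the set that is at least $o-1$.
This is a nondecreasing function of $o$.
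A \textit{program} is a sequence of instructions numbered from 0.
To run it on $(u,a)$, apply instruction $c$ in lane $u+ca$, for $c=0,1,\ldots$
Evaluating formulas by order-preserving maps is a known idea~\cite{BLMS}; here the variables must also be read from the progression.

\begin{lemma} \label{lem:program}
There is a $P=(sv)^{O(1)}$ such that for each assignment $\zeta$ to the remaining variables one can construct, in $O^*(M)$ time, a program of length $P$ with these properties.
\begin{enumerate}
\item[(i)] Run on $(u,a)$ from state 0, it ends in state $H$ if $\Phi$ is satisfied by $\zeta$ together with the strings encoded by $u$ and $u+a$ (for the first and second groups). Otherwise it ends in state 0.
\item[(ii)] In every lane, all instructions fix $H$, and all except instruction 0 fix 0.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the set of even states.
The \textit{idle} instruction uses $D$ in all lanes, and fixes every even state.
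For even $f\leq h$, \textsf{raise}$(f,h)$ uses $D\setminus\inter{f}{h-1}$, which sends $f$ to $h$.
\textsf{lower}$(f,h)$ consists of $h-f$ instructions using $D\cup\inter{f}{h}$, which together send $h$ to $f$.

For a subformula $\phi$ of depth $d$ and even $f,h$ with $h-f\geq 2d+2$, we define \textsf{eval}$(\phi,f,h)$.
It sends $f$ to $h$ if $\phi$ is true and to $f$ otherwise, and each of its instructions fixes the even states outside \inter{f}{h-1} in every lane.
\begin{itemize}
\item For a literal in the first or second group, let $m_i$ be the prime that holds its variable.
Idle until the instruction number $c$ is 0 (first group) or 1 (second group) modulo $m_i$.
The lane is then congruent modulo $m_i$ to $u$ or $u+a$, respectively.
Use \textsf{raise}$(f,h)$ in the lanes whose residue makes the literal true, and $D$ in the others.
For a literal fixed by $\zeta$, raise in all lanes or in none.
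\item For $\phi_1\vee\phi_2$, use \textsf{eval}$(\phi_1,f,h)$, \textsf{eval}$(\phi_2,f,h)$.
\item For $\phi_1\wedge\phi_2$, use \textsf{eval}$(\phi_1,f,h-2)$, \textsf{lower}$(f+2,h-2)$, \textsf{eval}$(\phi_2,f+2,h)$, \textsf{lower}$(f,f+2)$.
\end{itemize}
The stated behavior follows by induction.
The program is \textsf{raise}$(0,2)$, \textsf{eval}$(\Phi,2,H)$, \textsf{lower}$(0,2)$.
Its length is $O(s(m_g+H))$ and does not depend on $\zeta$.
\end{proof}

\subsection{Ladders} \label{sec:ladders}

We first describe the walks abstractly.
Fix an integer $T$.
A \textit{ladder} is a list of nodes, divided into consecutive groups called \textit{rows} and \textit{walls}, with at most one wall between successive rows.
The nodes of a row of width $\omega$ are numbered \inter{0}{\omega-1}.
The first and last groups are rows of width 1.
At each \textit{time} $t\in\inter{0}{T-1}$ every node but the last has a successor later in the list, and the walk from the first node visits each row exactly once.
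A ladder is built by appending stages of two kinds to its current last row, of width $\omega$.
\begin{itemize}
\item A \textit{table} adds a row of any width $\omega'$ and sends node $p$ to node $f(p)$ of the new row, where $f$ is nondecreasing and independent of $t$.
\item A \textit{shift} requires that $S=T/\omega$ be an integer, and has a parameter $i\in\inter{0}{S}$.
It adds $O(\omega)$ nodes and ends in a row of width $\omega$.
Let $d=\lfloor(t+i)/S\rfloor$, which lies in \inter{0}{\omega}.
The walk from node $p$ arrives at node $(p+d)\bmod\omega$.
It visits one wall node if $p+d<\omega$, and none otherwise.
\end{itemize}
Shifts are constructed in Section~\ref{sec:realize}.

When the walk is at node $p$ at the end of a stage, its \textit{register} is $X=p+\omega c$, where $c$ is the number of shifts so far in which it visited no wall node.
A shift adds $d$ to the register, and a table changes $p+\omega c$ to $f(p)+\omega'c$.
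At the end of the ladder,
\begin{equation} \label{eq:length}
\text{number of nodes on the walk} \;=\; R-X,
\end{equation}
where $R$, the number of rows plus the number of shifts, does not depend on $t$.
Moreover,
\[
\sum_{i=0}^{S-1}\left\lfloor\frac{t+i}{S}\right\rfloor=t
\qquad\text{and}\qquad
\sum_{i=1}^{S}\left\lfloor\frac{t+i}{S}\right\rfloor=t+1.
\]
So at any width dividing $T$, we can add $t$ or $t+1$ to the register using $O(S\omega)=O(T)$ nodes.
This lets us shrink the width to 1 while preserving a difference of 1 in the register.

\begin{lemma} \label{lem:amplify}
Suppose the current width $\omega$ divides $T$, and let $j\in\{1,2\}$.
One can append stages, ending at width 1, that at every time $t$ change a register $jt+\chi+\omega c$ to $jt+\chi+c$, for all $\chi\in\{0,1\}$ and integers $c$.
They use $O(Tm)$ nodes for each prime factor $m$ of $\omega$, counted with multiplicity.
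\end{lemma}

\begin{proof}
Let $m$ be a prime factor of $\omega$.
Add $(m-1)(jt+1)$, giving $mjt+(m-1+\chi)+\omega c$.
The table $p\mapsto\lfloor p/m\rfloor$, to width $\omega/m$, replaces the register $X$ by $\lfloor X/m\rfloor=jt+\chi+(\omega/m)c$.
Repeat until the width is 1.
\end{proof}

\subsection{Constructing Weighted Data from a Ladder} \label{sec:realize}

\begin{lemma} \label{lem:realize}
Shifts can be constructed so that the following holds.
From a ladder with $N$ nodes one can compute, with $O(N)$ arithmetic operations, $2N$ weighted values and a constant $C$, all rationals of $O(\log(NT))$ bits.
For each $t$, the least number of steps giving error at most $C+2/(3-t/T)$ is the number of nodes on the walk at time $t$.
This is also true if the step values must be nondecreasing.
\end{lemma}

\begin{proof}
Let $z=2/(3-t/T)$, so $0<z<1$.
We give each node $j$ an \textit{in-value} $\alpha_j$ and an \textit{out-value} $\beta_j$ such that:
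\begin{itemize}
\item both are affine in $z$, with $\alpha_j$ nonincreasing and $\beta_j$ nondecreasing;
\item at each time, both are nondecreasing in $j$, and $\alpha_j\leq\beta_j$.
\end{itemize}
The successor of node $j$ is defined to be the first node whose in-value exceeds $\beta_j$.

A \textit{link} consists of a row, the wall after it if there is one, and the next row.
It determines the out-values of the first two and the in-values of the last two.
We specify these in $[0,1]$, and then add $2e$ to all values of the $e^\mathrm{th}$ link.
The first node has in-value 0 and the last has an out-value above all the others.
Thus the conditions need only be checked within each link.

A table is a link with no wall.
Node $p$ of its first row has out-value $f(p)/\omega'$, and node $p$ of its second row has in-value $(p+1)/\omega'$.

For a shift we use a link called a \textit{pass}, with two rows of width $2\omega$ and a wall of $\omega$ nodes.
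Let $\sigma=\omega-t/S$, so $0<\sigma\leq\omega$.
The values are the following, divided by $2\omega+\sigma$.
\begin{center}
\begin{tabular}{l|c|c}
 & in-value & out-value\\ \hline
node $p$ of the first row & & $p+i/S$\\
wall node $k\in\inter{1}{\omega}$ & $\sigma k/\omega$ & $2\omega+\sigma(k-1)/\omega$\\
node $p$ of the second row & $\sigma+p+1$ &
\end{tabular}
\end{center}
(One can picture straight lines on a cylinder, with the rows as its rims and the wall as its seam.)
Each entry has the form $2\omega\xi+\sigma h$ for constants $\xi,h\in[0,1]$, where $\xi\leq h$ for in-values and $\xi\geq h$ for out-values.
Since $2\omega/(2\omega+\sigma)=z$, the division turns this into $h+(\xi-h)z$.
So the slopes have the required signs, and the order conditions can be read from the table.

Consider the walk from node $p$, and let $x=p+i/S$.
Note that $\lfloor x-\sigma\rfloor=p+d-\omega$.
If $x\geq\sigma$, the walk goes directly to node $p+d-\omega$ of the second row.
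If $x<\sigma$, it visits a wall node whose undivided out-value is $2\omega+x'$, where $x'\geq 0$ and $x-1<x'\leq x$.
It then goes to node $\lfloor 2\omega+x'-\sigma\rfloor$.
This is $p+d+\omega$ or $p+d+\omega-1$, and it lies in \inter{\omega}{2\omega-1}.
Thus a pass can be off by one, but only when it uses the wall.
In that case it ends at a node numbered at least $\omega\geq\sigma$, from which a second pass does not use its wall.

A shift consists of the table $p\mapsto 2p+1$, two passes, and the table $p\mapsto\lfloor p/2\rfloor$.
The number of wall nodes visited, $k$, is 0 or 1.
After the passes the walk is at node $2(p+d-\omega+k\omega)$ or the one following it.
Therefore it ends at node $p+d-\omega+k\omega$.
As this is in \inter{0}{\omega-1}, we have $k=1$ iff $p+d<\omega$, as required.

At any time $t$, a nonzero difference between two values is at least $(NT)^{-O(1)}$, since their denominators are polynomially bounded.
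So for a suitable $\rho_0=(NT)^{-O(1)}$ we may subtract $\rho_0z$ from every in-value and add $\rho_0z$ to every out-value without changing any successor.
All slopes now have magnitude at least $\rho_0$.
Choose an integer $C$ so that $\rho_0C$ exceeds the range of all the values.

Each node now contributes two data values.
The first, for its in-value $\alpha=\alpha^0-\rho z$, is $\alpha^0+\rho C$ with weight $1/\rho$.
The second, for its out-value $\beta=\beta^0+\rho'z$, is $\beta^0-\rho'C$ with weight $1/\rho'$.
At error $\epsilon=C+z$ they allow step values in $[\alpha,\,\alpha+2\rho\epsilon]$ and $[\beta-2\rho'\epsilon,\,\beta]$, respectively.
By the choice of $C$, the far ends of these intervals lie beyond all in-values and out-values.
Hence a step that begins at the first data value of node $j$ can be extended until just before the first node whose in-value exceeds $\beta_j$, and no further.
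So the greedy steps correspond to the nodes of the walk.
The step beginning at node $j$ can take the value $\beta_j$, and these values are nondecreasing.
\end{proof}

\subsection{The Reduction for Weighted Data}

Concatenate the programs of Lemma~\ref{lem:program} for all $\zeta$, and add fewer than $M$ idle instructions so that the total length $K$ is a multiple of $M$.
For $u,a\in\inter{0}{M-1}$, running this on $(u,a)$ from state 0 ends in a state $\chi H$, where $\chi=\chi(u,a)\in\{0,1\}$.
The program that begins at instruction $c$ is run on $(u+ca,\,a)$, and this pair ranges over all pairs of lanes as $(u,a)$ does.
So $\Phi$ is satisfiable iff $\chi(u,a)=1$ for some $u$ and $a$.

Let $W=H+1$ and $T=M^2W$.
The pair $(u,a)$ is represented by the time $t=aMW+u$.
Build the following ladder.
\begin{enumerate}
\item Use a table to reach node 0 of a row of width $M$, and add $t$.
Then use the table $p\mapsto pW$ to reach width $MW$.
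Node $pW+o$ represents lane $p$ and state $o$.
The register is $Wt$, so the walk is in lane $u$ and state 0.
\item For each of the $K$ instructions, append a table that applies it to the state within each lane, and then a shift with $i=0$.
Here $S=M$, so the shift adds $\lfloor t/M\rfloor=aW$.
This advances the lane by $a$ and preserves the state.
The register ends as $W(t+Ka)+\chi H$.
\item Use the table to width $2M$ that sends $pW+o$ to $2p+1$ if $o=H$, and to $2p$ otherwise.
The register is $2t+\chi+2M(Ka/M)$.
Since $M$ is even, $2M$ divides $T$.
Apply Lemma~\ref{lem:amplify} with $j=2$.
\end{enumerate}
By~(\ref{eq:length}) the walk has $R-2t-Ka/M-\chi$ nodes.
For the data of Lemma~\ref{lem:realize} it follows that
\[
\chi(u,a)=1 \quad\text{iff}\quad \epsilon_b\leq C+\frac{2}{3-t/T}\,, \qquad\text{where } b=R-2t-Ka/M-1.
\]
Thus $M^2$ errors decide whether $\Phi$ is satisfiable.
The ladder has $O^*(K+T)$ rows and $O^*(KM+T)$ nodes, where $K=O^*(2^{v-2\nu}+2^\nu)$.
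Hence
\begin{equation} \label{eq:sizes}
q=O^*(2^{2\nu}),\qquad B=O^*(2^{v-2\nu}+2^{2\nu}),\qquad n=O^*(2^{v-\nu}+2^{2\nu}).
\end{equation}

Let $U=2^{v/\gamma}$.
Up to constant factors, $2^{2\nu}=U^\kappa$, $2^{v-2\nu}=U^{\gamma-\kappa}\leq U^\mu$, and $2^{v-\nu}=U^{\gamma-\kappa/2}\leq U$.
Repeating the last data value changes no error, so we can pad until $q\leq n^\kappa$ and $B\leq n^\mu$, keeping $n=O^*(U)$.
Constructing the data and running the assumed algorithm takes $O^*(U+U^{\gamma-\delta})$ time.
Since $\gamma>1$, this is at most $2^{(1-\eta)v}s^{O(1)}$ for some $\eta>0$.
This completes the proof of Theorem~\ref{thm:lower}(a).

\subsection{The Reduction for Unweighted Sorted Data}

For unweighted sorted data, the walk moves from a value $y$ to the first value exceeding $y+2\epsilon$.
Let $L=MP$ and $G=H+4$.
The data is arranged in \textit{sites} \inter{0}{J}.
Site $j$ has a base $\pi_j$ and a set of states $O_j$, and contains the values $\pi_j+o$ for $o\in O_j$.
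We set $\pi_0=0$ and $\pi_{j+1}-\pi_j=G$, except at \textit{slips}.
A slip has a threshold $\theta\in(0,1)$, and there the difference is $G-2+\theta$.
From left to right the sites form three parts.
\begin{itemize}
\item The \textit{head} has one slip for each threshold $h/(2L)$, $h\in\inter{1}{2L-1}$.
\item The \textit{body} has, for each $\zeta$, a block of $P$ rows of $L$ sites.
Site $x\in\inter{0}{L-1}$ of row $c$ has the set that instruction $c$ of the program for $\zeta$ assigns to lane $x$.
The exception is that sites $x\geq M$ of row 0 have the idle set $D$.
\item The \textit{tail} has one slip for each threshold $i/(4L^2)$, $i\in\inter{1}{4L^2-1}$.
\end{itemize}
Outside the body $O_j=\{0\}$.
Runs of $3L$ sites separate the slips from each other, from the body, and from the two ends.
The values are increasing, and multiplying them by $4L^2$ makes them integers.

For $a\in\inter{0}{M-1}$ and $i\in\inter{0}{4L^2-1}$, put $A=L+a$, $\tau=i/(4L^2)$, and $2\epsilon=AG-2+\tau$.
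A move from state $o$ of site $j$ that crosses no slip goes to the least state of site $j+A$ that is at least $o-1$.
If there is no such state it goes to site $j+A+1$, which we call a \textit{delay}.
A move across a slip goes to site $j+A$ if $\theta>\tau$, and is delayed otherwise.
Each slip is crossed by exactly one move.
So there are $h=\lfloor i/(2L)\rfloor$ delays in the head, and $i$ at the slips of the tail.
There are none within the body, whose sets all contain $H$.
Thus the sites visited in the body are exactly those congruent to $h$ modulo $A$.

Suppose the walk visits site $u<M$ of row 0 of a block.
Since $u+ca<L$ for $c<P$, it then visits site $u+ca$ of each row $c$, and so runs the block's program on $(u,a)$.
If it visits no such site, then by Lemma~\ref{lem:program}(ii) a state of 0 or $H$ is unchanged in that block.
Hence its last state in the body is $\chi H$ for some $\chi\in\{0,1\}$, and leaving the body causes $\chi$ further delays.
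If $\Phi$ is unsatisfiable then $\chi$ is always 0.
If $\Phi$ is satisfied by $\zeta$ and the strings encoded by $u$ and $u+a$, where $u,a<M$, then since $A<2L$ some $h\in\inter{0}{2L-1}$ makes the walk visit site $u$ of row 0 of the block for $\zeta$.
For this $a$ and $h$ we get $\chi=1$.

The number of values on the walk is $1+\lfloor(J-h-i-\chi)/A\rfloor$.
For each $a$ and $h$ there are $2L>A$ consecutive choices of $i$, so we can pick one for which $b=(J-h-i)/A$ is an integer.
The walk then has $b+1-\chi$ values, so $\chi=1$ iff $\epsilon_b\leq\epsilon$.
Thus at most $2LM$ errors decide whether $\Phi$ is satisfiable.

Since $J=O(L^3+LP2^{v-2\nu})$ and $b\leq J/L$, the bounds~(\ref{eq:sizes}) hold with an additional term $O^*(2^{3\nu})$ in $n$.
When $\kappa\leq 2/3$ this term is $O^*(U)$, and the rest of the argument is unchanged.
On sorted data the greedy steps can be given nondecreasing values, so the isotonic constraint has no effect.
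This completes the proof of Theorem~\ref{thm:lower}.

\subsection{Sorted Matrices}

Suppose that successor maps $\nxt_t$, $t\in\inter{0}{T-1}$, satisfy $\nxt_t(i)>i$ and are nondecreasing in both $i$ and $t$.
Then $E(i,j)=|\{t:\nxt_t(i)\leq j\}|$ is a sorted matrix, and its walk at error $t$ follows $\nxt_t$.
With this freedom a shift needs only a wall of $\omega$ nodes followed by a row of $\omega$ nodes.
Number these together as \inter{0}{2\omega-1}.
Send node $p$ of the preceding row to $p+d$, and wall node $p$ to $\omega+\max\{p,d-1\}$.
Any ladder made of tables and these shifts gives a sorted matrix.

Let $M$ be a power of 2, $T=M^2$, and $K=M\lg M$.
Go to width $M$, add $t$, append $K$ shifts with $i=0$, and apply Lemma~\ref{lem:amplify} with $j=1$.
The ladder has $O(M^2\log M)$ nodes.
By appending rows of width 1 we can obtain any large $n$, with $M=\Theta(\sqrt{n/\log n})$.
At time $t=aM+u$, each of the $K$ shifts adds $a$.

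Choose one of these $K$ shifts, a node $p\leq M-2$ of the row preceding it, and $a\in\inter{0}{M-1}$.
At the times with $\lfloor t/M\rfloor=a$, give $p$ the successor of $p+1$.
The maps remain nondecreasing in both arguments, and exactly one entry of $E$ changes.
Different choices change different entries.
For one value of $u$ the walk at time $aM+u$ passes through $p$.
Its register after the $K$ shifts becomes $t+1+Ka$ instead of $t+Ka$, so by Lemma~\ref{lem:amplify} it has one node fewer.
Hence some $\epsilon_b$ changes.

On the unchanged matrix, a correct algorithm must therefore inspect each of these $KM(M-1)=\Omega(n^{3/2}/\sqrt{\log n})$ entries with probability at least $1/3$.
This completes the proof of Theorem~\ref{thm:matrix}.

\section{Final Comments}

One optimal $L_\infty$ step approximation of weighted data takes nearly linear time, while under SETH the errors for all numbers of steps take $n^{3/2\pm o(1)}$ time.
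The algorithm of Section~\ref{sec:upper} applies to any sorted matrix whose entries can be evaluated in polylogarithmic time.
Among algorithms of that generality, Theorem~\ref{thm:matrix} shows that the exponent $3/2$ is optimal with no hypothesis.

Theorem~\ref{thm:upper} also covers reduced isotonic regression.
Let $\epsilon_\mathrm{iso}$ be the least error of any nondecreasing function, which can be found in linear time~\cite{StoutIso}.
The least error of a nondecreasing $b$-step function is $\epsilon=\max\{\epsilon_b,\epsilon_\mathrm{iso}\}$.
It is clearly no smaller.
To attain it, take an optimal $b$-step partition and give the step \inter{i}{j} the value $\max_{k\leq j}(y_k-\epsilon/w_k)$.
These values are nondecreasing.
For $l\in\inter{i}{j}$ the value is at least $y_l-\epsilon/w_l$.
It is at most $y_l+\epsilon/w_l$ because $\epsilon\geq\epsilon_b$ bounds the terms with $k\geq i$, and $\epsilon\geq\epsilon_\mathrm{iso}$ bounds those with $k<i$.

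The data of Lemma~\ref{lem:realize} has unequal weights and its values are not monotone.
For unweighted data, and for the 1-dimensional $k$-center problem, our bounds match only when $q\leq n^{2/3}$.
Under SETH the exponent for their full sequences of errors lies between $4/3$ and $3/2$, and we have not determined it.

\begin{thebibliography}{99}

\bibitem{AHVW} Abboud, A, Hansen, TD, Vassilevska Williams, V, and Williams, R,
``Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made'',
\textit{Proc.\ STOC} (2016), pp.~375--388.

\bibitem{BLMS} Barrington, DAM, Lu, C-J, Miltersen, PB, and Skyum, S,
``Searching constant width mazes captures the $AC^0$ hierarchy'',
\textit{Proc.\ STACS} (1998), pp.~73--83.

\bibitem{ChenWang} Chen, DZ and Wang, H,
``Approximating points by a piecewise linear function'',
\textit{Algorithmica} 66 (2013), pp.~682--713.

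\bibitem{ChenWangNote} Chen, DZ and Wang, H,
``A note on searching line arrangements and applications'',
\textit{Info.\ Proc.\ Let.}\ 113 (2013), pp.~518--521.

\bibitem{CF} Codeforces, Problem 1039E, ``Summer Oenothera Exhibition'' (2018).

\bibitem{DSST} Driscoll, JR, Sarnak, N, Sleator, DD, and Tarjan, RE,
``Making data structures persistent'',
\textit{J.\ Comp.\ Sys.\ Sci.}\ 38 (1989), pp.~86--124.

\bibitem{FV11} Fournier, H and Vigneron, A,
``Fitting a step function to a point set'',
\textit{Algorithmica} 60 (2011), pp.~95--109.

\bibitem{FV13} Fournier, H and Vigneron, A,
``A deterministic algorithm for fitting a step function to a weighted point-set'',
\textit{Info.\ Proc.\ Let.}\ 113 (2013), pp.~51--54.

\bibitem{Frederickson} Frederickson, GN,
``Optimal algorithms for tree partitioning'',
\textit{Proc.\ SODA} (1991), pp.~168--177.

\bibitem{HNC} Han, Y, Narahari, B, and Choi, H-A,
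``Mapping a chain task to chained processors'',
\textit{Info.\ Proc.\ Let.}\ 44 (1992), pp.~141--148.

\bibitem{HardwickStout} Hardwick, J and Stout, QF,
``Optimal reduced isotonic regression'', arXiv:1412.2844 (2014).

\bibitem{HenzingerKing} Henzinger, MR and King, V,
``Randomized fully dynamic graph algorithms with polylogarithmic time per operation'',
\textit{J.\ ACM} 46 (1999), pp.~502--516.

\bibitem{IP} Impagliazzo, R and Paturi, R,
``On the complexity of $k$-SAT'',
\textit{J.\ Comp.\ Sys.\ Sci.}\ 62 (2001), pp.~367--375.

\bibitem{Megiddo} Megiddo, N,
``Applying parallel computation algorithms in the design of serial algorithms'',
\textit{J.\ ACM} 30 (1983), pp.~852--865.

\bibitem{Stout} Stout, QF,
``An algorithm for $L_\infty$ approximation by step functions'', arXiv:1412.2379 (2014).

\bibitem{StoutIso} Stout, QF,
``$L_\infty$ isotonic regression for linear, multidimensional, and tree orders'', arXiv:1507.02226 (2015).

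\end{thebibliography}
\end{document}
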